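\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Vanishing mass and boundedness\\ in nonsmooth heavy ball dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f:\R^n\to\R$ be locally Lipschitz and definable in an o-minimal structure, and let $\gamma>0$. If the subgradient trajectories of $f$ are bounded, we prove that the solutions to
\begin{equation}\label{eq:Pe}\tag{$P_\epsilon$}
\epsilon\ddot x(t)+\gamma\dot x(t)+\partial f(x(t))\ni 0
\end{equation}
have uniformly bounded length as $\epsilon\searrow0$, over any bounded set of initial positions and momenta. Josz and Li obtained this for lower bounded functions with a locally Lipschitz gradient and for bounded initial velocities. We also give a necessary and sufficient condition, which differs from theirs already for $C^1$ functions. The mass has to be small: there is a smooth rational function with bounded gradient trajectories on which a ball of any positive mass can roll away to infinity. Finally, we identify the limits of the solutions over the infinite time horizon as finite chains of subgradient trajectories.
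\end{abstract}

\section{Introduction}\label{sec:intro}

We equip $\R^n$ with the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and write $\partial f$ for the Clarke subdifferential \cite{clarke} of a locally Lipschitz function $f:\R^n\to\R$. The word definable refers to one arbitrary o-minimal structure on the real field \cite{vdd}. A solution to \eqref{eq:Pe} is a $C^1$ curve with locally absolutely continuous derivative which satisfies the inclusion almost everywhere. A solution to
\begin{equation}\label{eq:P0}\tag{$P_0$}
\gamma\dot x(t)+\partial f(x(t))\ni0
\end{equation}
is a locally absolutely continuous curve which does the same. Unless another interval is specified, solutions are defined on some $[0,T)$ with $0<T\le\infty$. They are maximal if they cannot be extended, and global if $T=\infty$.

Suppose for a moment that $f$ is lower bounded and $C^{1,1}_{\rm loc}$, meaning that $\nabla f$ is locally Lipschitz. Solutions to \eqref{eq:Pe} then converge to solutions to \eqref{eq:P0} on compact time intervals, by Attouch \textit{et al.} \cite[Theorem 5.1]{agr}. The convergence need not be uniform on $\R_+:=[0,\infty)$. Josz and Li \cite[Theorem 1]{joszli} proved that boundedness is preserved all the same when $f$ is definable: statements (a) and (d) below are equivalent. Their proof also bounds the length over compact sets of initial positions and velocities.

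Without a Lipschitz gradient, \eqref{eq:P0} may have several solutions with the same initial point, and the limit $\epsilon\searrow0$ may miss some of them. We call a solution $x:[0,T)\to\R^n$ to \eqref{eq:P0} \emph{inertial} if there are positive masses $\epsilon_k\to0$ and maximal solutions $x_k$ to $(P_{\epsilon_k})$ with $\sup_k\|\dot x_k(0)\|<\infty$ such that, on each compact subinterval of $[0,T)$, the curves $x_k$ are eventually defined and converge uniformly to $x$. Our main result is as follows.

\begin{theorem}\label{thm:main}
Let $\gamma>0$ and let $f:\R^n\to\R$ be locally Lipschitz and definable. Consider the following statements.
\begin{enumerate}[label={\rm(\alph*)}]
\item Every solution to \eqref{eq:P0} is bounded.
\item Every inertial solution to \eqref{eq:P0} is bounded.
\item For every $R>0$ there exist $\bar\epsilon,\sigma>0$ such that, for all $\epsilon\in(0,\bar\epsilon]$, every maximal solution $x$ to \eqref{eq:Pe} with $\|x(0)\|\le R$ and $\|\epsilon\dot x(0)\|\le R$ is global and satisfies $\int_0^\infty\|\dot x(t)\|dt\le\sigma$.
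\item For every $(x_0,\dot x_0)\in\R^n\times\R^n$, the solutions to \eqref{eq:Pe} with this initial condition lie in a common bounded set for all sufficiently small $\epsilon>0$.
\end{enumerate}
Then ${\rm(a)}\Rightarrow{\rm(b)}\Leftrightarrow{\rm(c)}\Rightarrow{\rm(d)}$. If \eqref{eq:P0} has only one maximal solution for each initial point, then the four statements are equivalent.
\end{theorem}

By Gr\"onwall's lemma, uniqueness holds when $f$ is locally weakly convex, that is, locally the sum of a convex function and a quadratic. This covers $C^{1,1}_{\rm loc}$ functions, so Theorem \ref{thm:main} contains \cite[Theorem 1]{joszli}. It requires neither differentiability nor a lower bound, and it allows initial velocities of order $1/\epsilon$. That order is optimal, since for $f=0$ the length equals $\|\epsilon\dot x(0)\|/\gamma$. Our second result rules out two further strengthenings. Statement (a) does not give boundedness for any mass that is independent of the initial condition, and the equivalence of (a) and (d) fails for $C^1$ functions.

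\begin{theorem}\label{thm:sharp}
\begin{enumerate}[label={\rm(\roman*)}]
\item There is a lower bounded rational function on $\R^2$, without real poles, which satisfies {\rm(a)} and has the following property. For all $\epsilon,\gamma>0$, there is a nonempty open set of initial conditions from which the solution to \eqref{eq:Pe} tends to infinity.
\item There is a lower bounded semi-algebraic $C^1$ function on $\R^2$ which satisfies {\rm(c)} but not {\rm(a)}.
\end{enumerate}
\end{theorem}

Results of the type of Theorem \ref{thm:main} originate in the work of Josz \cite{josz} on subgradient trajectories and the gradient method; see \cite{jll} for the momentum method with a locally Lipschitz gradient. From \cite{josz,joszli} we take the idea of combining a length formula with a descent through the critical values. The difficulty is to prove a length formula that is uniform in the mass. The usual estimates \cite{hj,bbj,joszli} deform the energy, for instance by a multiple of $\langle\nabla f(x),\dot x\rangle$ as Haraux and Jendoubi do, and apply the Kurdyka-\L{}ojasiewicz inequality \cite{kurdyka}. This needs a Lipschitz constant of $\nabla f$. In the nonsmooth case, Le \cite{le} shows that accumulation points of the stochastic heavy ball method are critical, assuming bounded iterates. Lai and Song \cite{laisong} bound the diameter of subgradient sequences by means of Lipschitz stratifications, in polynomially bounded structures. We proceed differently, and replace $\nabla f$ in the cross term by Lipschitz vector fields obtained from a selection theorem of Fefferman and Shvartsman \cite{fs}.

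We begin with examples in Section \ref{sec:examples}, where Theorem \ref{thm:sharp} is proved. Four lemmas follow in Section \ref{sec:lemmas} and lead to Theorem \ref{thm:main} in Section \ref{sec:proof}. Section \ref{sec:application} describes the limit $\epsilon\searrow0$ on all of $\R_+$. Replacing $x(t)$ by $x(\gamma t)$ turns $(\epsilon,\gamma)$ into $(\epsilon/\gamma^2,1)$, so \emph{we take $\gamma=1$ from now on}.

\section{Examples}\label{sec:examples}

A typical function covered by Theorem \ref{thm:main} is $f(U,V)=\|UV^\top-M\|_1$, where $U,V,M$ are matrices and $\|\cdot\|_1$ is the entrywise $\ell_1$ norm. It is semi-algebraic and weakly convex, but neither smooth nor coercive. Statement (a) is checked as in \cite[Example 1]{josz}. Subgradients have the form $(SV,S^\top U)$, so $U^\top U-V^\top V$ is constant along solutions to \eqref{eq:P0}. The product $UV^\top$ stays bounded because $f$ does not increase, and $\|U^\top U\|^2+\|V^\top V\|^2=\|U^\top U-V^\top V\|^2+2\|UV^\top\|^2$ in the Frobenius norm. Hence (c) holds.

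The two functions in Theorem \ref{thm:sharp} have a ledge which descends to infinity along a hyperbola. Since the hyperbola is curved, a ball moving along it feels a centrifugal force. This force holds the ball on the ledge in the first example and throws it off in the second.

Identify $(x,y)\in\R^2$ with $z=x+iy$ and let $w=z^2=p+iq$, so that $p=x^2-y^2$ and $q=2xy$. If $f(x,y)=F(p,q)$ with $F$ of class $C^1$, then $\nabla f=2\bar z\nabla F$. As $\ddot w=2z\ddot z+2\dot z^2$, equation \eqref{eq:Pe} reads $\epsilon\ddot w+\dot w=-4|w|\nabla F+\epsilon\dot w^2/(2w)$ away from the origin, that is,
\begin{subequations}\label{eq:pq}
\begin{align}
\epsilon\ddot p+\dot p&=-4|w|\,\partial_pF+\frac{\epsilon}{2}\,\mathrm{Re}\frac{\dot w^2}{w},\label{eq:p}\\
\epsilon\ddot q+\dot q&=-4|w|\,\partial_qF-\frac{\epsilon}{2|w|^2}\left(q\dot p^2-2p\dot p\dot q-q\dot q^2\right).\label{eq:q}
\end{align}
\end{subequations}
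Likewise, \eqref{eq:P0} gives $\dot w=-4|w|\nabla F$. We abbreviate $h:=1/(1+p^2)$.

\begin{proof}[Proof of Theorem \ref{thm:sharp} (i)]
Let $u:=q-1$ and
\[
F:=\frac{u^4}{4}-\frac{u^3}{3}+(1-2u^3)h-100uh^4 .
\]
Since $0<h\le1$, this function is lower bounded and tends to infinity with $|u|$, uniformly in $p$.

\textit{Gradient trajectories are bounded.} In view of the time change $\int4|w|dt$, it suffices to treat the gradient flow of $F$, namely
\[
\dot p=2ph^2(1-2u^3-400uh^3),\qquad \dot u=u^2(1-u+6h)+100h^4 .
\]
Along a solution, $u$ is bounded, hence so is $\dot p$, and the solution is global. Note that $\dot u>0$ whenever $u\le1$. If $u\ge4/5$ at some time, then this remains true afterwards. In that case $2u^3>1$, so $|p|$ no longer increases and the solution is bounded.

Suppose instead that $u<4/5$ at all times. Then $\dot u>u^2/5$, so $u$ is negative and increases to $0$. For large $t$ we get
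\[
\frac{d}{dt}h^{-2}=8p^2h(1-2u^3-400uh^3)\le9 ,
\]
and eventually $h^{-2}\le10t$ and $\dot u\ge u^2+t^{-2}$. Thus $\zeta:=tu$ satisfies $t\dot\zeta\ge\zeta^2+\zeta+1\ge3/4$. It follows that $\zeta\to+\infty$, which contradicts $u<0$.

\textit{The heavy ball can escape.} Fix $\epsilon>0$. Given $p_0>1$, let $\Omega$ be the open set of points $(p,u,\dot p,\dot u)$ such that $p>p_0$, $u<0$, and
\begin{equation}\label{eq:trap}
7<p^2\dot p<9,\qquad |p^4\dot u|<1,\qquad u+\epsilon\dot u+p^{-3}>0,\qquad u+2\epsilon\dot u<0 .
\end{equation}
It contains $(p,-p^{-3}/2,8p^{-2},0)$ for all $p>p_0$. The symbols $O$ and $o$ below refer to $p\to\infty$ and are uniform on $\overline\Omega$. There $u=O(p^{-3})$, $|w|=(1+o(1))p$, and $\dot w^2/w=O(p^{-5})$. By \eqref{eq:pq}, we have $\epsilon\ddot p+\dot p=(8+o(1))p^{-2}$ and
\[
G:=\epsilon\ddot u+\dot u=(4+o(1))pu^2-\frac{\epsilon}{2}(p^2\dot p)^2p^{-6}+O(p^{-7}).
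\]
In particular $G=O(p^{-5})$. If $p_0$ is large, then the following hold on $\overline\Omega$.
\begin{enumerate}
\item $\epsilon\frac{d}{dt}(p^2\dot p)=8-p^2\dot p+o(1)$, which is positive if $p^2\dot p=7$ and negative if $p^2\dot p=9$.
\item $\epsilon\frac{d}{dt}(p^4\dot u)=-p^4\dot u+o(1)$, which has the sign of $-\dot u$ if $|p^4\dot u|=1$.
\item If $u+\epsilon\dot u+p^{-3}=0$, then $u=-(1+o(1))p^{-3}$ and
\[
\frac{d}{dt}(u+\epsilon\dot u+p^{-3})=G-3p^{-4}\dot p=(4+o(1))p^{-5}>0 .
\]
\item If $u+2\epsilon\dot u=0$, then
\[
\frac{d}{dt}(u+2\epsilon\dot u)=2G-\dot u\le10pu^2-48\epsilon p^{-6}-\frac{|u|}{2\epsilon}<0 .
\]
\end{enumerate}
Suppose that a solution starting in $\Omega$ has a first exit time. By these four observations, the inequalities \eqref{eq:trap} are still strict at that time. So are $p>p_0$ and $u<0$, because $p$ increases and $e^{t/(2\epsilon)}u$ decreases in $\Omega$. This is a contradiction, so the solution stays in $\Omega$. Its velocity is then bounded, so it is global, and $p(t)^3\ge21t$ for all $t\ge0$.
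\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp} (ii)]
This time let $u:=1-q$ and
\[
F:=\frac29|u|^{9/2}-\frac23u|u|^{1/2}+(1-2u^3)h .
\]
This function is $C^1$, semi-algebraic, and lower bounded, and it tends to infinity with $|u|$, uniformly in $p$. Solutions to \eqref{eq:P0} satisfy
\[
\dot p=8|w|ph^2(1-2u^3),\qquad \dot u=4|w|\left(|u|^{1/2}(1-u^3)+6u^2h\right).
\]
Taking $u\equiv0$, $p(0)=1$, and $z=\sqrt w$ gives an unbounded solution, so (a) fails. By Theorem \ref{thm:main}, it remains to show that no unbounded solution is inertial.

An unbounded solution is global, since its velocity is square integrable. As in (i), it satisfies $u<4/5$ at all times. Then $|w|\ge1/5$ and $\dot u\ge|u|^{1/2}/3$, which forces $u=0$ from some time on. Exchanging $x$ and $y$ changes the sign of $p$ and leaves $f$ unchanged. After this symmetry and a time shift, we may assume that $u=0$ and $p\ge1$ on $[0,4]$.

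Suppose that this solution is inertial. From now on $(p,u)$ denotes an approximating solution to \eqref{eq:Pe}, with $\epsilon=\epsilon_k$ small, and all constants are independent of $k$. The velocities are uniformly bounded on $[0,4]$ by Lemma \ref{lem:speed} below. By \eqref{eq:p}, $\epsilon\ddot p+\dot p$ exceeds a positive constant on $[0,4]$. Hence $\dot p$ exceeds a positive constant on $[1,4]$. By \eqref{eq:q}, there are a constant $c>0$ and a function $b=1+O(\epsilon)$, with values in $[1/2,2]$, such that
\[
\epsilon\ddot u+b\dot u\ge cA\quad\text{on }[1,4],\qquad\text{where } A:=|u|^{1/2}+\epsilon .
\]
Variation of constants gives
\[
\dot u(t)\ge-|\dot u(1)|e^{-(t-1)/(2\epsilon)}+\frac{c\epsilon}{2}\left(1-e^{-2(t-1)/\epsilon}\right)>0,\qquad\forall t\in[2,4].
\]
Therefore $\epsilon\ddot u+2\dot u\ge cA$ on $[2,4]$. Integrating twice over $J=[t,t+\tau]\subset[2,4]$ with $\tau\ge\epsilon$, we find
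\begin{equation}\label{eq:growth}
u(t+\tau)-u(t)\ge\frac c2\left(\tau-\frac\epsilon2\right)\min_JA\ge\frac{c\tau}{4}\min_JA .
\end{equation}
For integers $j\ge0$ with $2^j\epsilon\le1$, let $t_j:=3+2^j\epsilon$ if $u(3)\ge0$, and $t_j:=3-2^j\epsilon$ otherwise. In both cases $|u|$ increases as one moves from $t_j$ to $t_{j+1}$. By \eqref{eq:growth},
\[
A(t_{j+1})^2\ge|u(t_{j+1})|\ge\frac c4\,2^j\epsilon\,A(t_j).
\]
The numbers $a_j:=A(t_j)/(2^j\epsilon)$ thus satisfy $a_0\ge1$ and $a_{j+1}^2\ge ca_j/16$. By induction, $a_j\ge\min\{1,c/16\}$. The last index has $2^j\epsilon>1/2$, so $\max_{[2,4]}A\ge\min\{1,c/16\}/2$. But $A\to0$ uniformly on $[2,4]$ as $k\to\infty$, a contradiction.
\end{proof}

\section{Preliminary lemmas}\label{sec:lemmas}

In the remainder, $f:\R^n\to\R$ is locally Lipschitz and definable, and $B(a,r)$ is the closed ball with center $a$ and radius $r$. The map $\partial f$ is locally bounded and has nonempty compact convex values and a closed graph \cite{clarke}. The graph is definable, being described by a first-order formula. Maximal solutions to \eqref{eq:Pe} and \eqref{eq:P0} exist for every initial condition, by \cite[Theorem 3 p.~98]{ac} and Zorn's lemma. A point $x$ is critical if $0\in\partial f(x)$, and $f(x)$ is then a critical value. We rely on three known results.
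\begin{itemize}
\item \emph{Chain rule} \cite[Theorem 5.8]{ddkl}. If $x$ is an absolutely continuous curve, then for almost every $t$ we have $(f\circ x)'(t)=\langle g,\dot x(t)\rangle$ for all $g\in\partial f(x(t))$.
\item \emph{Morse-Sard theorem} \cite[Corollary 9]{bdls}. The set of critical values of $f$ is finite.
\item \emph{Finiteness principle} \cite[Theorem 1.1]{fs}. Let $K$ map a metric space to the nonempty compact convex subsets of $\R^n$, and let $\lambda>0$. If the restriction of $K$ to every set of at most $2^n$ points has a $\lambda$-Lipschitz selection, then $K$ has a $\Gamma\lambda$-Lipschitz selection, where $\Gamma$ depends only on $n$.
\end{itemize}
The energy of a solution with mass $\epsilon\ge0$ is $E:=f(x)+\epsilon\|\dot x\|^2/2$. The chain rule gives
\begin{equation}\label{eq:energy}
E(a)-E(b)=\int_a^b\|\dot x(t)\|^2dt .
\end{equation}

Our first lemma bounds the velocity. Unlike \cite[Lemma 2]{joszli}, it only uses the size of the subgradients.

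\begin{lemma}\label{lem:speed}
Let $\epsilon>0$ and suppose that $\partial f(X)\subset B(0,L)$. Any solution to \eqref{eq:Pe} with values in $X$ satisfies $\|\dot x(t)\|\le e^{-t/\epsilon}\|\dot x(0)\|+L$. In particular, bounded maximal solutions are global.
\end{lemma}

\begin{proof}
With $g:=-\epsilon\ddot x-\dot x\in\partial f(x)$, we have
\[
\dot x(t)=e^{-t/\epsilon}\dot x(0)-\frac1\epsilon\int_0^te^{-(t-\tau)/\epsilon}g(\tau)d\tau ,
\]
whence the estimate. If $x$ is bounded on $[0,T)$ with $T<\infty$, then so are $\dot x$ and $\ddot x$. Thus $(x,\dot x)$ has a limit at $T$, from which the solution can be continued.
\end{proof}

The next lemma is the nonsmooth counterpart of \cite[Theorem 5.1]{agr} and \cite[Lemma 1]{joszli}. Its second part accounts for blow-up in finite time, which can occur since $f$ need not be lower bounded.

\begin{lemma}\label{lem:tracking}
Let $x_k$ be solutions to $(P_{\epsilon_k})$, where $0<\epsilon_k\to0$.
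\begin{enumerate}[label={\rm(\roman*)}]
\item If $x_k$ and $\dot x_k$ are defined and uniformly bounded on $[a,b]$, then a subsequence of $(x_k)$ converges uniformly on $[a,b]$. Along any such subsequence, the limit $x$ solves \eqref{eq:P0} and $\dot x_k\to\dot x$ in $L^2(a,b)$.
\item If the $x_k$ are maximal and $(x_k(0),\dot x_k(0))$ is bounded, then a subsequence converges locally uniformly on some $[0,T)$ to an inertial solution which is global or unbounded.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The subsequence exists by the Arzel\`a-Ascoli theorem. Its limit $x$ is Lipschitz and $\dot x_k\to\dot x$ weakly in $L^2$. The functions $g_k:=-\epsilon_k\ddot x_k-\dot x_k\in\partial f(x_k)$ are uniformly bounded, and $\int_a^tg_k\to x(a)-x(t)$ for every $t$. Hence $g_k\to-\dot x$ weakly in $L^2$. Since $\partial f$ is upper semicontinuous with compact convex values, Mazur's lemma yields $-\dot x\in\partial f(x)$ almost everywhere (see \cite[Theorem 1 p.~60]{ac}). By \eqref{eq:energy},
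\[
\int_a^b\|\dot x_k\|^2\to f(x(a))-f(x(b))=\int_a^b\|\dot x\|^2 ,
\]
so the convergence of the velocities is strong.

(ii) For each integer $j>\sup_k\|x_k(0)\|$, let $\tau_k^j$ be the first time at which $\|x_k\|=j$. If there is none, then $x_k$ is global and we set $\tau_k^j:=\infty$. By Lemma \ref{lem:speed}, up to that time $\|\dot x_k\|$ is bounded by some $r_j>0$ independent of $k$. After a diagonal extraction, $\tau_k^j\to\tau^j\in(0,\infty]$ for every $j$, and $\tau^{j+1}\ge\tau^j+1/r_{j+1}$. Let $T:=\sup_j\tau^j$. Part (i) applies on every compact subinterval of $[0,T)$, and a second diagonal extraction produces an inertial solution $x$ on $[0,T)$. If $T<\infty$, then $\tau^j<T$ and $\|x(\tau^j)\|=j$ for every $j$.
\end{proof}

We now construct the vector fields that take the place of the gradient. Without the Lipschitz bound, Lemma \ref{lem:field} would amount to the nonsmooth Kurdyka-\L{}ojasiewicz inequality \cite{bdls}. As in Kurdyka's argument \cite{kurdyka}, integrability comes from the finite length of bounded definable curves.

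\begin{lemma}\label{lem:field}
Let $X$ be a closed ball, $c\in\R$, $\theta\in\{-1,1\}$, and
\[
S_s:=\{x\in X: s\le\theta(f(x)-c)\le5s\}.
\]
There exist $s_0\in(0,1]$ and a monotone integrable function $\rho:(0,s_0]\to[1,\infty)$ with the following property. For every $s\in(0,s_0]$, there is a $(3\Gamma/s)$-Lipschitz map $Z_s:S_s\to B(0,\rho(s))$ such that
\[
\langle g,Z_s(x)\rangle\ge1,\qquad\forall x\in S_s,\quad\forall g\in\partial f(x).
\]
\end{lemma}

\begin{proof}
Since $\partial(-f)=-\partial f$, we may assume that $c=0$ and $\theta=1$. By o-minimality, $S_s$ is either empty for all small $s$, in which case there is nothing to prove, or nonempty for all small $s$. All limits below are taken as $s\searrow0$.

We first record some consequences of the monotonicity theorem \cite{vdd}. A bounded definable real function $d$ of $s$ is $C^1$ and monotone near $0$, so $d'$ is integrable near $0$. Also, $d$, $d/s$, $d'$, and $sd'$ have limits in $[-\infty,\infty]$. By l'H\^opital's rule,
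\begin{equation}\label{eq:hopital}
d(s)/s\to\ell\in\R\quad\Longrightarrow\quad d'(s)\to\ell .
\end{equation}
Moreover,
\begin{equation}\label{eq:euler}
s|d'(s)|\le|d(s)|+o(s).
\end{equation}
This follows from \eqref{eq:hopital} if $d/s$ has a finite limit. Otherwise we may assume that $d/s\to+\infty$. If $d\to0$, then $d$ is increasing and $d/s$ is decreasing near $0$, so that $0\le sd'\le d$. If $d$ has a positive limit, then \eqref{eq:euler} holds because the integrability of $d'$ forces $sd'\to0$. Working coordinatewise, both \eqref{eq:hopital} and \eqref{eq:euler} extend to curves in $\R^n$.

Let $N:=2^n$. For $y=(y_1,\dots,y_N)\in(S_s)^N$, let $\mu(s,y)\in[0,\infty]$ be the infimum of $\max_i\|z_i\|$ over all $z_1,\dots,z_N\in\R^n$ such that, for all $i$ and $j$,
\begin{equation}\label{eq:finite}
\langle g,z_i\rangle\ge1\quad\forall g\in\partial f(y_i),\qquad s\|z_i-z_j\|\le3\|y_i-y_j\| .
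\end{equation}
The function $\nu(s):=\sup\{\min\{\mu(s,y),1/s\}:y\in(S_s)^N\}$ is finite and definable. By definable choice \cite{vdd}, there is a definable curve $y(s)\in(S_s)^N$ such that $\mu(s,y(s))\ge\nu(s)-1$.

Declare two indices $i,j$ equivalent if $y_i-y_j=o(s)$. Choose a representative in each class, let $\pi(i)$ be the representative of $i$, and set
\[
z_i(s):=2y_{\pi(i)}'(s).
\]
We claim that \eqref{eq:finite} holds for almost every small $s$. By \eqref{eq:hopital}, $z_i=2y_i'+o(1)$. The ratio $f(y_i(s))/s$ tends to some $\ell_i\in[1,5]$, so $(f\circ y_i)'\to\ell_i$, again by \eqref{eq:hopital}. Since $\partial f$ is bounded on $X$, the chain rule gives, for almost every small $s$ and uniformly in $g\in\partial f(y_i(s))$,
\[
\langle g,z_i\rangle=2(f\circ y_i)'+o(1)=2\ell_i+o(1)\ge1 .
\]
If $i$ and $j$ are equivalent, then $z_i=z_j$. If they are not, then $\|y_i-y_j\|/s$ has a limit in $(0,\infty]$, and \eqref{eq:euler} yields
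\[
s\|z_i-z_j\|\le2s\|y_i'-y_j'\|+o(s)\le2\|y_i-y_j\|+o(s)\le3\|y_i-y_j\| .
\]
This proves the claim.

It follows that $\nu\le1+2\max_i\|y_i'\|$ almost everywhere near $0$, so $\nu$ is integrable near $0$. The definable function $s\nu(s)$ has a limit, which must therefore be $0$. For small $s$ we thus have $\nu(s)<1/s$, and so $\mu(s,y)\le\nu(s)$ for \emph{all} $y\in(S_s)^N$. Let $\rho:=\nu+1$, which is monotone near $0$, and consider the compact convex sets
\[
K_s(x):=\{z\in B(0,\rho(s)):\langle g,z\rangle\ge1\ \ \forall g\in\partial f(x)\},\qquad x\in S_s .
\]
We have shown that the restriction of $K_s$ to any set of at most $N$ points has a $(3/s)$-Lipschitz selection. In particular, $K_s$ has nonempty values. The finiteness principle provides $Z_s$.
\end{proof}

We can now prove the length formula. It replaces \cite[Lemma 3]{joszli}, and for $\epsilon=0$ it is known \cite{kurdyka,bdls,josz}. What matters for us is that $\varphi$ does not depend on the mass.

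\begin{lemma}\label{lem:length}
Let $X$ be a closed ball and $r>0$. There is a bounded nondecreasing function $\varphi:\R_+\to\R_+$ with $\lim_{\eta\searrow0}\varphi(\eta)=0$ such that, for all $\epsilon\in[0,1]$, every solution $x:[a,b]\to X$ to $(P_\epsilon)$ with $\|\dot x\|\le r$ satisfies
\[
\int_a^b\|\dot x(t)\|dt\le\varphi(E(a)-E(b)).
\]
\end{lemma}

\begin{proof}
Let $L$ be such that $\partial f(X)\subset B(0,L)$. Fix $c\in\R$ and $\theta\in\{-1,1\}$, and take $s_0,\rho,Z_s$ from Lemma \ref{lem:field}. For $s\in(0,s_0]$, define
\[
\kappa(s):=12\rho(s)+\sqrt{4r+3L+12\Gamma}\;s^{-3/4}.
\]
Given a solution as in the statement, let $I_s:=\{t\in[a,b]:2s\le\theta(E(t)-c)\le4s\}$. By \eqref{eq:energy}, this is an interval, possibly empty, and $\int_{I_s}\|\dot x\|^2\le2s$. We claim that its duration satisfies
\begin{equation}\label{eq:duration}
|I_s|\le1+2s\kappa(s)^2 .
\end{equation}
If $\epsilon=0$, then $x(I_s)\subset S_s$ and $1\le\langle-\dot x,Z_s(x)\rangle\le\rho(s)\|\dot x\|$ almost everywhere on $I_s$, which gives \eqref{eq:duration}. If $\epsilon>0$, let $J\subset I_s$ be a compact interval of duration $\epsilon$ and set
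\[
\delta:=\left(\frac1\epsilon\int_J\|\dot x\|^2\right)^{1/2}.
\]
We show that $\delta\ge1/\kappa(s)$ by distinguishing two cases.

Suppose first that $\epsilon\|\dot x\|^2/2>s$ somewhere in $J$. Then $\max_J\|\dot x\|^3\ge s^{3/2}$, as $\epsilon\le1$. On the other hand, $\min_J\|\dot x\|^3\le r\delta^2$ and $\|\ddot x\|\le(r+L)/\epsilon$. Hence
\[
s^{3/2}\le r\delta^2+3\int_J\|\dot x\|^2\|\ddot x\|\le(4r+3L)\delta^2 ,
\]
and so $\delta\ge1/\kappa(s)$.

Suppose next that $\epsilon\|\dot x\|^2/2\le s$ throughout $J$. Then $0\le E-f(x)\le s$ on $J$, so $x(J)\subset S_s$. The curve $z:=Z_s\circ x$ is Lipschitz on $J$, with $\|\dot z\|\le3\Gamma\|\dot x\|/s$ almost everywhere. Let $\chi(t)$ be the distance from $t$ to the endpoints of $J$, divided by $\epsilon$. Thus $0\le\chi\le1/2$, $|\epsilon\dot\chi|=1$ almost everywhere, and $\int_J\chi=\epsilon/4$. Testing the inclusion against $\chi z$ and integrating by parts, we obtain
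\begin{align*}
\frac\epsilon4\le-\int_J\chi\langle\epsilon\ddot x+\dot x,z\rangle
&=\int_J(\epsilon\dot\chi-\chi)\langle\dot x,z\rangle+\epsilon\int_J\chi\langle\dot x,\dot z\rangle\\
&\le\frac32\rho(s)\,\epsilon\delta+\frac{3\Gamma\epsilon}{2s}\,\epsilon\delta^2 .
\end{align*}
Since $\epsilon\le1$, this gives $1\le6\rho(s)\delta+6\Gamma\delta^2/s$. Hence $\delta\ge1/(12\rho(s))$ or $\delta^2\ge s/(12\Gamma)$. As $s\le1$, we again get $\delta\ge1/\kappa(s)$.

The interval $I_s$ contains $\lfloor|I_s|/\epsilon\rfloor$ such intervals $J$ with disjoint interiors, and $\int_J\|\dot x\|^2\ge\epsilon/\kappa(s)^2$ on each of them. Therefore $(|I_s|-\epsilon)/\kappa(s)^2\le2s$, which proves \eqref{eq:duration}. By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:shell}
\int_{I_s}\|\dot x\|\le\sqrt{2s|I_s|}\le\sqrt{2s}+2s\kappa(s).
\end{equation}

Since $\rho$ is monotone and integrable, the right-hand side of \eqref{eq:shell} is summable over $s=2^{-j}s_0$, $j\ge0$. It depends neither on $\epsilon$ nor on the solution. In addition, $\dot x=0$ almost everywhere on the interval where $E=c$, by \eqref{eq:energy}. Using both signs $\theta$ and taking tails of the two series, we reach the following conclusion. For every $\xi>0$, each $c\in\R$ lies in an open interval $V_c$ such that, for every mass and every solution in the statement,
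\[
\int_{\{t\,:\,E(t)\in V_c\}}\|\dot x\|\le\xi .
\]

Define $\varphi(\eta)$ as the supremum of $\int_a^b\|\dot x\|$ over all masses and solutions in the statement for which $E(a)-E(b)\le\eta$, where we allow $a=b$. The energy takes its values in the compact interval $[\min_Xf,\max_Xf+r^2/2]$, which is covered by finitely many of the $V_c$. Hence $\varphi$ is bounded, and $\varphi(\eta)\le\xi$ whenever $\eta$ is less than a Lebesgue number of this cover. Since $\xi$ is arbitrary, the proof is complete.
\end{proof}

In particular, a bounded solution to \eqref{eq:P0} defined on a half-line has finite length, and so it has a limit at the infinite end. This limit is critical, because $\dot x$ is integrable and the graph of $\partial f$ is closed.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

The implications (a)$\Rightarrow$(b) and (c)$\Rightarrow$(d) are immediate.

\medskip
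(c)$\Rightarrow$(b). Let $x$ be an inertial solution, approximated by $x_k$, and apply (c) with $R:=\|x(0)\|+1$. For large $k$, the curve $x_k$ stays in $B(0,R+\sigma)$. Hence so does $x$.

\medskip
(d)$\Rightarrow$(a) under uniqueness. Let $x_0\in\R^n$ and let $x_k$ be a maximal solution to $(P_{1/k})$ with initial condition $(x_0,0)$. By (d), the limit supplied by Lemma \ref{lem:tracking} (ii) is bounded, and therefore global. Every solution to \eqref{eq:P0} starting at $x_0$ is a restriction of it.

\medskip
(b)$\Rightarrow$(c). Call $(x_k)$ an \emph{escaping sequence} if $x_k$ is a maximal solution to $(P_{\epsilon_k})$ with $0<\epsilon_k\to0$, the initial conditions $(x_k(0),\dot x_k(0))$ are bounded, and $\sup_t\|x_k(t)\|\to\infty$. The supremum is allowed to be infinite. Define the height of such a sequence as $\limsup_kf(x_k(0))$. Given an escaping sequence of height $H$, we will find a critical value $c\le H$ and an escaping sequence of height less than $c$. Repeating this step would produce infinitely many critical values, so it will follow from the Morse-Sard theorem that there is no escaping sequence.

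By Lemma \ref{lem:tracking} (ii), we may assume that $x_k$ converges to an inertial solution $x$ which is global or unbounded. By (b), it is bounded and global. Hence it converges to a critical point, whose value $c$ satisfies $c\le f(x(0))\le H$. Choose $R>\sup_t\|x(t)\|$. For large $k$, we have $\|x_k(0)\|<R$, and there is a first time $T_k$ at which $\|x_k\|=R+1$. By Lemma \ref{lem:speed}, there is $r>0$ independent of $k$ such that $\|\dot x_k\|\le r$ on $[0,T_k]$.

Let $\varphi$ be given by Lemma \ref{lem:length} for $B(0,R+1)$ and $r$. Choose $\eta>0$ with $\varphi(\eta)<1$, and then $t^*\ge0$ with $f(x(t^*))<c+\eta/2$. Write $E_k$ for the energy of $x_k$. For large $k$ we have $\|x_k\|<R$ on $[0,t^*]$, so that $t^*<T_k$, and $E_k(t^*)<c+\eta/2$. The length of $x_k$ on $[t^*,T_k]$ is at least $1$, so Lemma \ref{lem:length} forces $E_k(t^*)-E_k(T_k)>\eta$. Consequently
\[
f(x_k(T_k))\le E_k(T_k)<c-\eta/2 .
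\]
The shifted curves $x_k(T_k+\cdot)$ have initial conditions in $B(0,R+1)\times B(0,r)$. They form an escaping sequence of height less than $c$, as desired.

Since there is no escaping sequence, for every $R_1>0$ there exist $\epsilon_1\in(0,1)$ and $R_2>0$ such that all maximal solutions with $\epsilon\in(0,\epsilon_1]$ and $\|x(0)\|,\|\dot x(0)\|\le R_1$ stay in $B(0,R_2)$. By Lemma \ref{lem:speed}, these solutions are global and their velocities are uniformly bounded. By Lemma \ref{lem:length}, their lengths are bounded by some $\sigma_1<\infty$.

It remains to pass from bounded velocities to bounded momenta. Given $R>0$, let $L$ be such that $\partial f(B(0,2R+1))\subset B(0,L)$, and take $\epsilon_1,\sigma_1$ as above for $R_1:=2R+1+L$. Set $t_\epsilon:=\epsilon\log(1/\epsilon)$ and choose $\bar\epsilon\in(0,\epsilon_1]$ such that $Lt_\epsilon<1$ for all $\epsilon\in(0,\bar\epsilon]$. Let $x$ be a solution as in (c). As long as it stays in $B(0,2R+1)$, Lemma \ref{lem:speed} gives
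\[
\|\dot x(t)\|\le\frac R\epsilon e^{-t/\epsilon}+L\qquad\text{and}\qquad\int_0^t\|\dot x\|\le R+Lt .
\]
Thus $x$ is defined on $[0,t_\epsilon]$ and stays in the interior of that ball. Its length on this interval is at most $R+1$, and $\|\dot x(t_\epsilon)\|\le R+L$. The previous paragraph applies to $x(t_\epsilon+\cdot)$, and (c) holds with $\sigma:=R+1+\sigma_1$. \qed

\section{An application of Theorem \ref{thm:main}}\label{sec:application}

A single solution to \eqref{eq:P0} cannot always describe the limit $\epsilon\searrow0$ over the infinite horizon. For $f(x,y)=(xy-1)^2$, Josz and Li \cite[Section 2]{joszli} give an initial condition from which the gradient trajectory tends to the origin, while the heavy ball tends to the hyperbola $xy=1$ for all small $\epsilon$. By convergence on compact intervals, a uniform limit on $[t_0,\infty)$ would have to coincide there with that gradient trajectory. So there is no such limit, and \cite[Corollary 1]{joszli}, which asserts that there is one, has to be modified. The right limit objects are the broken trajectories familiar from Morse theory \cite{schwarz}. Here the critical points need not be isolated, and the velocities converge in $L^1$.

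\begin{corollary}\label{cor:broken}
Let $f:\R^n\to\R$ be locally Lipschitz and definable, and assume {\rm(b)}. Let $x_k$ be maximal solutions to $(P_{\epsilon_k})$, where $0<\epsilon_k\to0$ and $(x_k(0),\dot x_k(0))$ is bounded. After passing to a subsequence, there exist
\begin{itemize}
\item an integer $m\ge0$ less than the number of critical values of $f$,
\item solutions $\xi_0:\R_+\to\R^n$ and $\xi_1,\dots,\xi_m:\R\to\R^n$ to \eqref{eq:P0} of finite length such that $\xi_0(0)=\lim_kx_k(0)$ and, for $j\ge1$, $\xi_j$ is nonconstant and $\xi_j(-\infty)=\xi_{j-1}(\infty)$,
\item times $0=t_k^0<\dots<t_k^m$ such that $t_k^j-t_k^{j-1}\to\infty$ for $j\ge1$,
\end{itemize}
for which
\begin{equation}\label{eq:L1}
\lim_{k\to\infty}\int_0^\infty\Big\|\dot x_k(t)-\sum_{j=0}^m\dot\xi_j(t-t_k^j)\Big\|dt=0 .
\end{equation}
If $\xi_0(\infty)$ is a local minimum of $f$, strict or not, then $m=0$ and $x_k\to\xi_0$ uniformly on $\R_+$.
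\end{corollary}

\begin{proof}
By Theorem \ref{thm:main} and Lemma \ref{lem:speed}, we may assume that the $x_k$ are global, stay in a closed ball $X$, and satisfy $\|\dot x_k\|\le r$. Their energies $E_k$ then satisfy $E_k-f(x_k)\to0$ uniformly. After extraction, $E_k(\infty)$ tends to some $e\in\R$ and, by Lemma \ref{lem:tracking}, $x_k$ tends locally uniformly to a solution $\xi_0:\R_+\to X$ to \eqref{eq:P0}.

Suppose that $t_k^j$ and $\xi_j$ have been constructed, with $x_k(t_k^j+\cdot)\to\xi_j$ locally uniformly. The critical value $c_j:=f(\xi_j(\infty))$ is at least $e$. If $c_j=e$, we stop and set $m:=j$. Otherwise, choose $\ell\in(e,c_j)$ such that $[\ell,c_j)$ contains no critical value. For large $k$, there is a time $t_k^{j+1}$ at which $E_k=\ell$. For each $t\ge0$ we have $E_k(t_k^j+t)\to f(\xi_j(t))>\ell$, so $t_k^{j+1}-t_k^j\to\infty$. By Lemma \ref{lem:tracking} (i) and a diagonal extraction, $x_k(t_k^{j+1}+\cdot)$ converges locally uniformly to a solution $\xi_{j+1}:\R\to X$ to \eqref{eq:P0}. It satisfies $f(\xi_{j+1}(0))=\ell$, and $f\circ\xi_{j+1}\le c_j$ because the energies are nonincreasing. Both of its limits are critical points, so the choice of $\ell$ gives
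\[
f(\xi_{j+1}(-\infty))=c_j>\ell>f(\xi_{j+1}(\infty))=c_{j+1}.
\]
Hence the construction stops, and $c_0,\dots,c_m$ are distinct critical values.

Given $T>0$, consider the windows $W_k^j:=[t_k^j-T,t_k^j+T]\cap\R_+$, which are disjoint for large $k$. As $k\to\infty$, the energy lost between $W_k^j$ and $W_k^{j+1}$ tends to $f(\xi_j(T))-f(\xi_{j+1}(-T))$, and the energy lost after $W_k^m$ tends to $f(\xi_m(T))-e$. These quantities vanish as $T\to\infty$. If $\lambda_k(T)$ denotes the length of $x_k$ outside the windows, then Lemma \ref{lem:length} yields
\[
\lim_{T\to\infty}\limsup_{k\to\infty}\lambda_k(T)=0 .
\]
Since $\|\xi_j(T)-\xi_{j+1}(-T)\|\le\limsup_k\lambda_k(T)$, we obtain $\xi_j(\infty)=\xi_{j+1}(-\infty)$. Furthermore, the integral in \eqref{eq:L1} is at most
\[
\sum_{j=0}^m\int_{W_k^j}\|\dot x_k(t)-\dot\xi_j(t-t_k^j)\|dt+\lambda_k(T)+\sum_{j=0}^m\int_{|t|>T}\|\dot\xi_j(t)\|dt ,
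\]
where $\dot\xi_0:=0$ for negative times. The first sum tends to $0$ as $k\to\infty$ by Lemma \ref{lem:tracking} (i). Letting $T\to\infty$ afterwards proves \eqref{eq:L1}.

Finally, suppose that $f\ge c_0$ on a ball around $\xi_0(\infty)$ and that $m\ge1$. The curve $\xi_1$ issues from $\xi_0(\infty)$ and satisfies $f\circ\xi_1\le c_0$. As long as it stays in the ball, $f\circ\xi_1$ is constant, and so $\dot\xi_1=0$ by \eqref{eq:energy}. Thus $\xi_1$ is constant, a contradiction. Hence $m=0$, and \eqref{eq:L1} gives uniform convergence.
\end{proof}

In the example of Josz and Li there are two critical values and $m=1$: the limit first goes to the saddle at the origin, then follows a second gradient trajectory down to the hyperbola. The last assertion of Corollary \ref{cor:broken} may be compared with Hoppensteadt's theorem \cite{hopp}, which gives uniform convergence on $\R_+$ for smooth systems near an asymptotically stable equilibrium.

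\end{document}
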